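# The Price of Grouping in Federated Learning with Client-level Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to serve clients with different privacy budgets is to divide them into groups, protect each group at a single level, and combine what the groups release. We determine how many more clients this design needs than an unrestricted private algorithm, in the worst case over statistical tasks. Write $b=e^{\varepsilon}-1$, let $\langle\cdot\rangle$ denote the population average, and put $\Gamma=\langle b\rangle/\langle\min(b,\langle b\rangle)\rangle$. The required factor lies between $\Gamma$ and $2\Gamma$, and it is asymptotic to $\Gamma$ as the budgets shrink. The upper bound uses closed-form client sampling ratios that do not depend on the task. The lower bound allows any partition, a trusted curator in each group, any number of rounds and approximate privacy. It is witnessed by a two-component Gaussian mixture. For small budgets the same sharp bound holds for overlapping groups whose levels are added. In that limit, the largest price among budgets within a factor $\Lambda$ of one another is exactly $(1+\sqrt\Lambda)/2$.

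## I. Introduction

Client-level differential privacy (DP) protects the whole local dataset of each participant in federated learning [2]. When participants choose their own budgets, the requirement is called heterogeneous DP (HDP) [3]. Most private algorithms offer one level of protection, so HDP systems are commonly assembled from uniform parts.

GDPFed, due to Xu, Hu and Kotevska [1], is a clear example. It groups clients by budget and privatizes the aggregate of each group separately. Its refinement GDPFed$^+$ sparsifies these aggregates and selects sampling ratios by minimizing a convergence bound. Optimizing such a bound leaves open how much is lost by the group-wise design itself.

The existing evidence suggests that little is lost. For mean estimation with two budgets, Cyffers and Ziani [6] show that one well-chosen group comes within a factor 4 of the best personalized affine estimator. They conjecture that similar conclusions hold for other tasks.

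We determine the worst-case loss for every distribution of budgets, within a factor 2 in general and exactly in the high-privacy limit. Over distributions with just two budgets, it is unbounded. The cause is that a task can need both many clients and a large total budget in the same computation. Strict clients supply the first resource and permissive clients supply the second, and private messages between groups cannot bring the two together. Our contributions are the following.

- **A tight lower bound for interactive group-wise protocols.** We give a Gaussian mixture problem in which a group contributes nothing until its size reaches a sharp threshold, whatever its budget.
- **An extension to overlapping groups.** For small budgets, nested groups and cohorts resampled in every round pay the same price under basic composition.
- **Sampling ratios that meet the bound.** A single group suffices, with sampling probabilities proportional to $b$ and capped at one. In the worst case over tasks, no disjoint protocol improves on it by more than a factor 2.

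Section II fixes the model and Section III discusses earlier work. Section IV states the main theorem and the sampling rule. Section V presents the lower bounds, Section VI evaluates them, and Section VII concludes. Proofs are in the appendices.

## II. System Settings and Preliminary

### A. Clients and Differential Privacy

A *profile* is a fixed distribution on finitely many budgets $\varepsilon\in(0,\infty)$. We write $\langle\cdot\rangle$ for its average and $\varepsilon_{\max}$ for its largest value. A population of size $n$ follows the profile up to $O(1)$ clients per budget. Budgets are public. Set
$$b=e^\varepsilon-1,\qquad \bar b=\langle b\rangle,\qquad \Gamma=\frac{\bar b}{\langle\min(b,\bar b)\rangle}.$$

Client $i$ holds a local dataset $x_i$. The datasets are independent draws from an unknown law $P$. Different clients may still have different record distributions, since $P$ is a law on whole datasets.

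Two laws $\nu,\nu'$ are *$(\varepsilon,\delta)$-close* if $\nu(E)\le e^\varepsilon\nu'(E)+\delta$ for all events $E$, and conversely.

**Definition 1 (HDP).** An algorithm is HDP if, for each $i$, replacing $x_i$ by any other dataset leaves its output law $(\varepsilon_i,\delta)$-close to the original.

Throughout, $n\to\infty$ and $\delta=o(1/n)$, which includes the choice $\delta=n^{-1.1}$ in [1]. We use replacement adjacency, whereas [1] uses addition and removal. All outputs and messages have densities with respect to data-independent measures, and $\sum_t$ denotes the corresponding integral.

### B. Attack Model and Group-wise Protocols

The adversary is computationally unbounded and sees every message that leaves a group. Inside each group we grant a trusted curator with access to its members' raw data. Such a curator can simulate per-group secure aggregation.

**Definition 2 (Group-wise protocol).** There are finitely many groups $g$, with public levels $(\tau_g,\delta_g)$. Each client secretly draws the set of groups that it joins, independently of other clients and of all data. The server and the curators then broadcast messages for any finite number of rounds. Each may keep private state and use its own random coins. The output is a function of the transcript $T$. Put
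$$\varepsilon_i'=\sum_{g\ni i}\tau_g,\qquad \delta_i'=\sum_{g\ni i}\delta_g .$$
We require the following.

1. For every assignment, and whatever inputs the curators hold, replacing one dataset held by curator $g$ leaves the law of $T$ $(\tau_g,\delta_g)$-close to the original.
2. $\mathbb E e^{\varepsilon_i'}\le e^{\varepsilon_i}$ and $\mathbb E\delta_i'\le\delta$ for every $i$.
3. The transcript is HDP.

The protocol is *disjoint* if each client joins at most one group.

Requirement 2 is the usual accounting for sampling and basic composition. If client $i$ joins each group independently with probability $q_{g,i}$, its first part reads
$$\sum_g\log\bigl(1+q_{g,i}(e^{\tau_g}-1)\bigr)\le\varepsilon_i.$$
Inside a group, any privacy accountant may be used.

GDPFed and GDPFed$^+$, calibrated to replacement adjacency, are disjoint protocols with a deterministic assignment. Their per-round sampling takes place inside a curator. Sparsification and reweighting are post-processing.

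### C. Tasks and the Price of Grouping

A *task* is a family of laws $P$, each with a loss $\ell_P$ that maps outputs to $[0,1]$. The *risk* of an algorithm is $\sup_P\mathbb E\,\ell_P(\text{output})$.

**Definition 3 (Price of grouping).** $\mathrm{Price}_{\rm dis}$ is the infimum of all $N>0$ with the following property. For every sequence of tasks and HDP algorithms $\mathcal A_n$ on $n$ clients, there are disjoint protocols on $\lceil Nn\rceil$ clients whose risk exceeds that of $\mathcal A_n$ by at most $o(1)$. $\mathrm{Price}_{\rm all}$ is defined in the same way with all group-wise protocols.

## III. Related Work

### A. Heterogeneous Budgets

Jorgensen, Yu and Cormode [3] introduced sampling with probability $\min\{1,(e^{\varepsilon_i}-1)/(e^\tau-1)\}$. They considered the average budget as a heuristic choice of $\tau$. Our upper bound uses their mechanism and is elementary. Our main contribution is the matching lower bound.

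Federated methods that treat budget classes separately include [1] and [4]. Chaudhuri, Miagkov and Courtade [5] found the minimax rate for scalar mean estimation. For that problem, Cyffers and Ziani [6] bound the mean squared error of thresholding by $\min\{M^2,(1+\log_2 n)^2\}$ times that of the best affine estimator, where $M$ is the number of distinct budgets. For general tasks, our results exclude any bound on the overhead in clients that depends only on $M$.

### B. Privacy with Several Curators

McGregor et al. [7] proved two-party lower bounds and connected privacy with information cost. Their problems are functions of the two parties' inputs, while ours concern a common population. Beimel et al. [8] found tasks that a small curator and local agents can solve only together. Cai, Chakraborty and Vuursteen [9] give regression rates for servers with different budgets.

In these works the partition is prescribed. In our problem the protocol chooses it, and may even put everyone in one group.

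### C. Techniques

The upper bound uses amplification by sampling [10] and a swap argument related to [11]. Lemma 2 is a crude form of the max-information bound in [12].

The Gaussian lower bound uses an inequality of Chen, Dafnis and Paouris [13]. Bounding the probability of product sets by reverse hypercontractivity appears in [14], and the communication cost of weak correlations is studied in [15]. We also use truncated second moments, as in sparse mixture detection [16]. The separation scale of our mixture is that of exact recovery [17]. Our joint test combines Gram matrix row sums, as in private mean testing [18], with a noisy threshold [19]. The overlapping case uses the discrepancy bound of Babai, Nisan and Szegedy [20].

## IV. Group-wise Learning with Optimal Client Sampling

### A. The Price of Grouping

**Theorem 1 (Price of grouping).** For every profile,
$$\Gamma\ \le\ \mathrm{Price}_{\rm dis}\ \le\ \min\{2,e^{2\varepsilon_{\max}}\}\,\Gamma,$$
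$$\frac{\log(1+\bar b)}{\bar b}\,\Gamma\ \le\ \mathrm{Price}_{\rm all}\ \le\ \mathrm{Price}_{\rm dis}.$$

*Proof.* Appendix E derives this from Theorems 2–4.

**Corollary 1 (High-privacy limit).** Multiply all budgets by a common factor tending to zero. Both prices converge to $1/(1-H)$, where
$$H=\frac{\langle|\varepsilon-\langle\varepsilon\rangle|\rangle}{2\langle\varepsilon\rangle}$$
is the Hoover inequality index of the budgets. Among profiles with $\varepsilon_{\max}/\varepsilon_{\min}\le\Lambda$, the maximum of this limit is $(1+\sqrt\Lambda)/2$. It is attained with two budgets.

*Proof.* See Appendix E.

**Remark 1.** The lower bounds use tests with a small constant significance level, which depends on the profile and on $N$. They also hold for tests with any prescribed error $\alpha\in(0,1/2)$ on both sides, at the cost of a factor $e^{-\varepsilon_{\max}}$ (Appendix E).

### B. Optimal Client Sampling Ratios

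Let $\mathcal A$ be any HDP algorithm on $n$ clients. Let $\bar b_n=\bar b+O(1/n)$ be the average of $b$ over its inputs. Choose $(b_0,n_0)$ to be either $(\bar b_n,2n)$ or $(e^{2\varepsilon_{\max}}\bar b_n,n)$.

**Algorithm 1 (One sampled group).**

1. Client $i$ joins the group with probability $q_i=\min\{1,b_i/b_0\}$.
2. If there are fewer than $n_0$ members, the curator pads to $n_0$ with a fixed dummy dataset.
3. The curator draws $n$ of its datasets without replacement, in random order, and runs $\mathcal A$ on them.

**Theorem 2 (Privacy and utility of Algorithm 1).** Algorithm 1 is a disjoint protocol with level $(\log(1+b_0),e^{2\varepsilon_{\max}}\delta)$. Run it on $\lceil Nn\rceil$ clients, with $N>2\Gamma$ for the first choice of parameters or $N>e^{2\varepsilon_{\max}}\Gamma$ for the second. Then, for every $P$, its output is within total variation $e^{-\Omega(n)}$ of the output of $\mathcal A$.

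*Proof.* See Appendix A.

**Remark 2.** The ratios depend only on the profile. Unlike those in [1], they involve no learning rate or convergence bound. The sample is drawn once and must remain hidden from the adversary.

## V. Lower Bounds for Interactive Group-wise Protocols

### A. Tasks with a Quorum

A *two-label family* gives, for each $n$, laws $P_{\vartheta,+}$ and $P_{\vartheta,-}$, a set $\Theta_n$ of admissible parameters, and a prior with mass $1-o(1)$ on $\Theta_n$. Each client independently has a hidden label $s_i$, equal to $-1$ with probability $w$ and to $+1$ otherwise. Its dataset is drawn from $P_{\vartheta,s_i}$. The task is to test $w=0$ against a given $w=O(1/n)$, with $\vartheta\in\Theta_n$ unknown.

Fix $\kappa\in(0,1)$ and consider a protocol with a fixed assignment of $n'$ clients. Call a group *large* if it has at least $\kappa n$ members, and *small* otherwise. Put
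$$c_i=\sum_{\text{large }g\ni i}\tau_g,\qquad B=\sum_i(e^{c_i}-1).$$
A sequence of such protocols is *regular* if it satisfies requirement 1 and
$$\sum_i e^{\varepsilon_i'}=O(n),\qquad\sum_i\delta_i'=o(1),\qquad\max_i c_i=O(1).$$
In particular $n'=O(n)$ and $B=O(n)$.

Let $f(w)$ be the protocol's rejection probability, averaged over the prior. Let $F$ be the standard Laplace distribution function. We seek families with two properties, for all $w=O(1/n)$.

**(J) A joint algorithm can use every budget.** For each fixed real $z$, there is an HDP test on $n$ clients with $\delta=0$ whose rejection probability is, uniformly on $\Theta_n$,
$$\mathbb E F\Big(z+\sum_{i:s_i=-1}\varepsilon_i\Big)+o(1).$$

**(Q) A protocol can use only budgets spent in large groups.** Every regular sequence satisfies
$$f(w)\le\min\big\{e^{wB}f(0),\ f(0)+1-e^{-wB/2}\big\}+o(1).$$

### B. Disjoint Groups: A Gaussian Mixture

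Suppose each client holds a noisy copy of a common update $\mu$, except for a small minority whose update points the opposite way. Set
$$d=n^4,\qquad \rho=\kappa^{1/4},\qquad \lambda=\frac1\rho\sqrt{\frac{\log n}{2n}},$$
$$P_{\mu,\pm}=\mathcal N(\pm\mu,I_d),\qquad \Theta_n=\{\mu:\lambda\le\|\mu\|^2/\sqrt d\le2\lambda\}.$$
The prior is $\mathcal N(0,\theta I_d)$ with $\theta=(1+1/n)\lambda/\sqrt d$. Chebyshev's inequality shows that it gives $\Theta_n$ mass $1-o(1)$.

**Algorithm 2 (Joint minority test).**

1. Clip each $\langle x_i,x_j\rangle/\sqrt d$ to $[-n^{1/4},n^{1/4}]$. Let $R_i$ be the sum of these values over $j\ne i$, divided by $\sqrt n$.
2. Put $\eta=n^{-1/8}$ and draw a Laplace variable $\xi$ of scale $2\eta$.
3. Compute $W=\sum_i(\varepsilon_i-\eta)\,\mathbf 1\{R_i<-\sqrt{(\log n)/2}+\xi\}$.
4. Reject with probability $F(z+W)$.

**Theorem 3 (Quorum for disjoint groups).** The Gaussian family satisfies (J) through Algorithm 2. It satisfies (Q) for disjoint protocols.

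*Proof.* See Appendix C.

**Remark 3.** Take any constant number of groups, each with $0.99n$ clients and any fixed budget, and let $\kappa>0.99$. Then $B=0$, so the groups together do asymptotically no better than guessing, however long they interact. One curator with $n$ clients and any fixed positive budget has arbitrarily small error once $nw$ is a large enough constant.

### C. Overlapping Groups

Overlapping groups share raw data, so the independence argument behind Theorem 3 is unavailable. We use a different family, in which labels appear only in a relation among $\lceil\kappa n\rceil$ datasets at once.

**Theorem 4 (Quorum for arbitrary groups).** For every $\kappa\in(0,1)$ there is a two-label family on finite domains that satisfies (J), and satisfies (Q) for all group-wise protocols.

*Proof.* See Appendix D.

**Remark 4.** This family has an enormous domain, and we make no efficiency claim for its joint test. Theorem 3 shows that, for disjoint groups, the same obstruction arises in a classical model with a polynomial-time joint test.

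## VI. Numerical Evaluation

Table I evaluates $\Gamma$ for the budgets and class proportions used in [1], read as replacement budgets. Each entry is a lower bound on $\mathrm{Price}_{\rm dis}$ and is within a factor 2 of it.

**Table I. Values of $\Gamma$.**

| Budgets | 1:4:1 | 2:2:2 | 3:2:1 | 1:2:3 |
|---|---|---|---|---|
| $(0.5,1.5,3)$ | 1.67 | 1.96 | 2.06 | 1.62 |
| $(2,6,12)$ | 5.67 | 2.98 | 5.82 | 1.99 |

For equal classes with budgets $(0.5,1.5,3)$, the choice $b_0=\bar b$ gives sampling ratios $(0.084,0.450,1)$. These figures concern the worst task and do not predict accuracy on any particular benchmark.

## VII. Conclusion

In the worst case over tasks, disjoint grouping multiplies the required number of clients by a factor between $\Gamma$ and $2\Gamma$. In the high-privacy limit the factor is exactly $1/(1-H)$. It is attained by one sampled group, and neither interaction nor overlap reduces it.

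The exact constant for large budgets remains open. Our lower bounds also do not cover assignments chosen adaptively from the transcript, Rényi accounting across overlapping groups, or cryptographic computation across groups.

## Appendix A. Proof of Theorem 2

We use the standard amplification inequality. Let $u,v,v_0,q\in[0,1]$ and $c\ge0$. If $u\le(1+c)\min(v,v_0)+\delta$, then
$$qu+(1-q)v_0\le(1+qc)\big(qv+(1-q)v_0\big)+q\delta.\tag{1}$$
Indeed, $u-v\le c\min(v,v_0)+\delta$, and the minimum is at most $qv+(1-q)v_0$.

Let $\mathcal H$ run $\mathcal A$ on a uniformly random ordered $n$-subset of $n_0$ inputs. We claim that $\mathcal H$ is $(\log(1+b_0),e^{2\varepsilon_{\max}}\delta)$-DP in every input.

*First choice of parameters.* Permute the inputs at random. Give position $j$ of $\mathcal A$ its own block of $\lceil b_j/b_0\rceil$ inputs, and fill the position with a uniform member of the block. The blocks use at most $2n$ inputs, and this procedure is $\mathcal H$.

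Condition on the permutation and on the choices in the other blocks. For an input in block $j$, inequality (1) with $c=b_j$ and $q=1/\lceil b_j/b_0\rceil$ proves the claim.

*Second choice of parameters.* Fix an event and two inputs differing at client $i$. Let $u_j,v_j$ be the two probabilities of the event given that $i$ occupies position $j$. Let $\bar u,\bar v$ be their averages over $j$.

Swapping two positions gives $v_j\le e^{2\varepsilon_{\max}}\bar v+(1+e^{\varepsilon_{\max}})\delta$. Also $u_j-v_j\le b_jv_j+\delta$. Averaging, and using $\bar b_n\le e^{\varepsilon_{\max}}-1$, gives
$$\bar u-\bar v\le b_0\bar v+e^{2\varepsilon_{\max}}\delta,$$
as claimed.

*The protocol.* The curator can be implemented by giving members random priorities, keeping the top $n_0$, padding if necessary, and applying $\mathcal H$. Replacing or removing a member changes at most one element of the multiset passed to $\mathcal H$. Since $\mathcal H$ is symmetric, requirement 1 holds. Requirement 2 follows from $q_ib_0\le b_i$. Requirement 3 follows from (1) with $q=q_i$ and $c=b_0$.

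The expected number of members is at least $(1-o(1))Nn\bar b/(\Gamma b_0)$, which exceeds $n_0$ by $\Omega(n)$. By Hoeffding's inequality, padding occurs with probability $e^{-\Omega(n)}$. Without padding, $\mathcal A$ receives $n$ independent draws from $P$. ∎

## Appendix B. Three Lemmas

Fix an assignment. Given the earlier messages, the law of a curator's next message depends only on that curator's input. Absorbing the server's factors into the reference measure, the transcript density is
$$p(t\mid x)=\prod_g A_{g,t}(x_g),\tag{2}$$
where $x_g$ is the input of curator $g$ and $A_{g,t}\ge0$.

**Lemma 1 (Composition).** Replace one dataset at each curator in a set $\mathcal C$, so that its factor changes from $A_g$ to $A_g'$. Substituting $\min(A_g,e^{\tau_g}A_g')$ for $A_g$ in (2), for all $g\in\mathcal C$, removes mass at most $\sum_{\mathcal C}\delta_g$. In particular, the two transcript laws are $(\sum_{\mathcal C}\tau_g,\sum_{\mathcal C}\delta_g)$-close.

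*Proof.* The removed mass is at most
$$\sum_{g\in\mathcal C}\sum_t(A_{g,t}-e^{\tau_g}A_{g,t}')_+\prod_{h\ne g}A_{h,t}.$$
Requirement 1 bounds each inner sum by $\delta_g$. What remains is at most $e^{\sum_{\mathcal C}\tau_g}$ times the new density. The other direction is symmetric. ∎

**Lemma 2 (Ghost sample).** Let $X$ have independent coordinates, let $T\sim p(\cdot\mid X)$, and let $X'$ be a copy of $X$ independent of $(X,T)$. For every function $h$ with values in $[0,1]$,
$$\mathbb E h(X,T)\le e^{\sum_i(\varepsilon_i'+1)}\,\mathbb E h(X',T)+2\sum_i\delta_i'.$$

*Proof.* Let $p_j$ be the density of $T$ given $X_1,\dots,X_j$. By Lemma 1 and averaging, $p_j$ and $p_{j-1}$ are $(\varepsilon_j',\delta_j')$-close. Hence the set $E_j=\{t:p_j(t)>e^{\varepsilon_j'+1}p_{j-1}(t)\}$ satisfies $p_j(E_j)\le e^{-1}p_j(E_j)+\delta_j'$.

It follows that $\Pr(T\in E_j)\le2\delta_j'$. Outside these events, $p(T\mid X)\le e^{\sum_i(\varepsilon_i'+1)}p_0(T)$. ∎

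**Lemma 3 (Growth of power).** Let $f(v)$ be the mean of a $[0,1]$-valued function of independent labels, each equal to $-1$ with probability $v$. Let $f_i^\pm$ be its mean given $s_i=\pm1$.

(a) We have $f'=\sum_i(f_i^--f_i^+)$. If $c,e_i\ge0$ and
$$f_i^-\le e^{c}f_i^++e_i,\qquad 1-f_i^+\le e^{c}(1-f_i^-)+e_i,$$
then $f_i^--f_i^+\le(e^{c}-1)\min(f,1-f)+e_i$.

(b) Suppose $f'\le B\min(f,1-f)+o(n)$ uniformly on $[0,w]$, with $w=O(1/n)$ and $B=O(n)$. Then the inequality in (Q) holds.

*Proof.* The derivative formula follows from multilinearity. For the bound in (a) we may assume $f_i^+\le f\le f_i^-$. The hypotheses then bound the difference by both $(e^c-1)f+e_i$ and $(e^c-1)(1-f)+e_i$.

For (b), let $y'=B\min(y,1-y)$ with $y(0)=f(0)$. Grönwall's inequality gives $f(w)\le y(w)+o(1)$. If $f(0)\in\{0,1\}$, then $y$ is constant. Otherwise $y(v)=F(z+Bv)$ for some $z$. For $u\ge0$ we have $F(z+u)\le e^uF(z)$ and $F(z+u)-F(z)\le1-e^{-u/2}$. ∎

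## Appendix C. Proof of Theorem 3

### 1) The joint test

*Privacy.* Take $n$ large enough that $\eta<\varepsilon_{\min}$. Let $x,x'$ differ at client $j$. Every $R_i$ with $i\ne j$ changes by at most $\Delta=2n^{-1/4}$. Therefore
$$W(x',\xi-\Delta)-(\varepsilon_j-\eta)\le W(x,\xi)\le W(x',\xi+\Delta)+(\varepsilon_j-\eta).$$
Both $\log F$ and $\log(1-F)$ are monotone and 1-Lipschitz. Shifting $\xi$ by $\Delta$ changes its density by a factor at most $e^{\eta}$. Thus each output probability changes by a factor at most $e^{\varepsilon_j}$.

*Accuracy.* Write $x_i=s_i\mu+Z_i$. The variables $\langle x_i,x_j\rangle/\sqrt d$, $i\neq j$, have bounded twelfth moments uniformly on $\Theta_n$. So, with probability $1-o(1)$, nothing is clipped and there are at most $\log n$ minority clients.

Put $a=\lambda\sqrt n$ and $V_i=\sum_{j\ne i}x_j$. In the absence of clipping,
$$R_i=s_i\frac{\langle\mu,V_i\rangle}{\sqrt{nd}}+\frac{\|V_i\|}{\sqrt{nd}}N_i,$$
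where $N_i=\langle Z_i,V_i\rangle/\|V_i\|$ is standard normal.

Here $V_i=(n-O(\log n))\mu+G_i$ with $G_i\sim\mathcal N(0,(n-1)I_d)$. We have $\|\mu\|^2/d=o(n^{-2})$ and $n\|\mu\|=o(\sqrt{nd})$. Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, for all $i$,
$$\langle\mu,V_i\rangle/\sqrt{nd}\ge(1-o(1))a,\qquad \|V_i\|/\sqrt{nd}\le1+o(1).$$
With probability $1-o(1)$, also $N_i\ge-\sqrt{2\log n}=-2\rho a$ for all $i$, and $N_i\le\sqrt a$ for all minority clients.

Thus majority scores are at least $(1-2\rho-o(1))a$, and minority scores are at most $-(1-o(1))a$. The threshold is $-\rho a+o(1)$ in probability, and $-1<-\rho<1-2\rho$. So exactly the minority clients are counted with probability $1-o(1)$. Since $\eta\log n\to0$, (J) follows.

### 2) Decoupling the groups

Regard each unassigned client as a silent group of size one. Fix the labels $s$. Let $\mathbb P_s$ be the law of the data when $\mu$ is drawn from the prior. Let $\mathbb Q_s$ be the law when each group receives its own independent $\mu_g$ from the prior.

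**Lemma 4 (Decoupling).** For a regular sequence of disjoint protocols, the transcript laws under $\mathbb P_s$ and $\mathbb Q_s$ have total variation distance $o(1)$, uniformly in $s$.

We use the following result [13, Theorem 1(ii)]. Let $(X_g)_g$ be centered and jointly Gaussian, with covariance $\Sigma$ and diagonal blocks $\Sigma_{gg}$. If $r>0$ and $\Sigma\succeq r\,\mathrm{diag}(\Sigma_{gg})$, then all nonnegative measurable functions $h_g$ satisfy
$$\mathbb E\prod_g h_g(X_g)\ge\prod_g\big(\mathbb E h_g(X_g)^r\big)^{1/r}.\tag{3}$$

*Proof of Lemma 4.* Let $\hat p$ and $\hat q$ be the transcript densities under $\mathbb P_s$ and $\mathbb Q_s$. Put
$$K=d\theta^2n'^2+2\sum_i\varepsilon_i'+4n'=O(n\log n),$$
$$E=\{(x,t):p(t\mid x)>e^K\hat q(t)\}.$$

We first show that $E$ is unlikely under $\mathbb Q_s$. Let $X,X'$ be independent samples given the same $(\mu_g)_g$. Consider one coordinate in a group of size $k$. After an orthogonal change of variables, $X$ and $X'$ are dependent only through their normalized signed sums. These have correlation $\varrho=\theta k/(1+\theta k)$.

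The likelihood ratio of such a normal pair to the product of its marginals has second moment $(1-\varrho^2)^{-1}\le1+\theta^2k^2$ under the product law. Multiplying over groups and coordinates, the likelihood ratio of $(X,X')$ to $\mathbb Q_s\otimes\mathbb Q_s$ has second moment at most $e^{d\theta^2n'^2}$.

By Markov's inequality, each section $\{x:(x,t)\in E\}$ has $\mathbb Q_s$-measure at most $e^{-K}$. For $T$ generated from $X$, Cauchy–Schwarz now gives
$$\Pr((X',T)\in E)\le e^{(d\theta^2n'^2-K)/2}.$$
Applying Lemma 2 conditionally on $(\mu_g)_g$ yields
$$\beta_0:=\Pr((X,T)\in E)\le e^{-n'}+2\sum_i\delta_i'=o(1).$$

Under $\mathbb P_s$ the covariance is $(I+\theta ss^\top)\otimes I_d\succeq I$, and its diagonal blocks are at most $(1+\theta n')I$. Moreover, $\mathbb Q_s$ is the product of the block marginals. With $r=1/(1+\theta n')$, equations (2) and (3) give
$$\hat p(t)\ge\big(\mathbb E_{\mathbb Q_s}p(t\mid X)^r\big)^{1/r}.$$

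Let $\gamma(t)$ be the probability of the complement of $E$ given $T=t$, under $\mathbb Q_s$. Outside $E$ we have $p(t\mid x)^r\ge p(t\mid x)(e^K\hat q(t))^{r-1}$. Hence
$$\hat p(t)\ge\hat q(t)\,e^{-K\theta n'}\gamma(t)^{1+\theta n'}.$$
The right side is also at most $\hat q(t)$. Summing over $t$ and using Jensen's inequality, the total variation distance is at most
$$1-e^{-K\theta n'}(1-\beta_0)^{1+\theta n'}.$$
This is $o(1)$, because $K\theta n'=O(n^{-1/2}\log^{3/2}n)$. ∎

### 3) Small groups

Let $s^i$ be $s$ with label $i$ flipped, and let $L_i=d\mathbb Q_{s^i}/d\mathbb Q_s$.

**Lemma 5 (Small groups).** Uniformly over $s$ and over sets $I$ of clients in small groups,
$$\mathbb E_{\mathbb Q_s}\Big|\sum_{i\in I}(L_i-1)\Big|=o(n).$$

*Proof.* For a group $g$ of size $k$, put $u=\theta/(1+\theta k)$. Its density relative to the standard Gaussian is
$$(1+\theta k)^{-d/2}\exp\Big(\frac u2\Big\|\sum_{j\in g}s_jx_j\Big\|^2\Big).$$
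For $i\in g$, it follows that
$$\log L_i=-2u\Big\langle s_ix_i,\sum_{j\in g\setminus\{i\}}s_jx_j\Big\rangle.$$
Under $\mathbb Q_{s^i}$ this is a sum of $d$ independent products of centered normal variables. Its mean is at most $2d\theta^2k\le(\rho^2+o(1))\log n$. Its variance is at most $8d\theta^2k=O(\log n)$. With $J=n^{(1+\rho^2)/2}=o(n)$, Chebyshev's inequality gives
$$\mathbb E_{\mathbb Q_s}[L_i\mathbf 1\{L_i>J\}]=\mathbb Q_{s^i}(L_i>J)=O(1/\log n).\tag{4}$$

If $i,j$ lie in different groups, then $\mathbb E_{\mathbb Q_s}L_iL_j=1$. If they are distinct members of one group, the likelihood ratio for flipping both labels is $L_iL_j\exp(4us_is_j\langle x_i,x_j\rangle)$. Changing measure to the doubly flipped labels $s^{ij}$ and computing the Gaussian integral gives
$$\mathbb E_{\mathbb Q_s}L_iL_j=\mathbb E_{\mathbb Q_{s^{ij}}}e^{-4us_is_j\langle x_i,x_j\rangle}=\big[(1+4u(1+2\theta))(1-4u)\big]^{-d/2}.$$
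This is at most $(1-16\theta^2)^{-d/2}=1+o(1)$.

The variables $L_i\mathbf 1\{L_i\le J\}$ therefore have variances at most $J$ and pairwise covariances at most $o(1)$. Their sum has standard deviation $o(n)$. By (4), undoing the truncation costs a further $o(n)$. ∎

### 4) Proof of (Q)

By Lemma 4 we may compute $f$ under the laws $\mathbb Q_s$. A client in a large group satisfies the hypotheses of Lemma 3(a) with $c=c_i$ and $e_i=\delta_i'$.

Let $\phi(x)$ be the rejection probability on data $x$. The clients in small groups contribute
$$\frac1{1-v}\,\mathbb E_s\,\mathbb E_{\mathbb Q_s}\Big[\phi(X)\sum_{i\text{ in a small group},\ s_i=1}(L_i-1)\Big]$$
to $f'(v)$. This is $o(n)$ by Lemma 5. Lemma 3(b) completes the proof. ∎

## Appendix D. Proof of Theorem 4

### 1) The family

Put $m=\lceil\kappa n\rceil$ and $D=\lceil e^{n^2}\rceil$. Datasets lie in $\{0,1\}^d$, with $d$ chosen below. Define
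$$\chi(v_1,\dots,v_m)=(-1)^{\sum_{k=1}^d\prod_{j=1}^m v_{j,k}}.$$
Suppose $h_1,\dots,h_m$ take values in $[-1,1]$ and $h_j$ does not depend on $v_j$. For independent uniform inputs, the bound of [20] is
$$\Big|\mathbb E\,\chi\prod_j h_j\Big|\le\zeta:=(1-2^{1-m})^{d/2^m}.\tag{5}$$
Indeed, $m$ applications of Cauchy–Schwarz bound the $2^m$-th power of the left side by
$$\mathbb E(-1)^{\sum_k\prod_j(v_{j,k}+v_{j,k}')}=(1-2^{1-m})^d.$$
Constants in $O(\zeta)$ below depend only on $n$. Choose $d$ so large that all these terms are at most $e^{-n^2}$.

A tuple $v$ is *consistent* with labels $s$ if $\chi(v_e)=s_e:=\prod_{j\in e}s_j$ for every set $e$ of $m$ indices. The parameter $\vartheta$ is a tuple of length $2D$ consistent with $D$ positive labels followed by $D$ negative labels. The prior is uniform on such tuples. The law $P_{\vartheta,\pm}$ picks a uniform entry from the corresponding half.

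The indicator of consistency is proportional to $\prod_e(1+s_e\chi(v_e))$. Expand this product. In a nonconstant term, select one factor $\chi(v_e)$ and fix the variables outside $e$. Every other factor omits a variable of $e$, so (5) applies. The product therefore has mean $1+O(\zeta)$. In particular, the prior exists, and its density relative to uniform is bounded in terms of $n$ alone.

Now multiply the expansion by a $[-1,1]$-valued function of a subtuple $v_I$. The same argument bounds every term that contains some $e\not\subseteq I$. Thus $v_I$ is within total variation $O(\zeta)$ of the uniform law on consistent subtuples.

The $n'$ clients pick distinct indices except with probability $O(n^2/D)$. So, given their labels and averaged over the prior, their data are within $o(1)$ of uniform on consistent tuples.

### 2) The joint test

Let $W(x)$ be the least value of $\sum_{i\in I}\varepsilon_i$ over sets $I$ such that $\chi(x_e)=1$ for all $e$ disjoint from $I$. Replacing $x_j$ changes $W$ by at most $\varepsilon_j$. Hence rejecting with probability $F(z+W)$ is HDP with $\delta=0$.

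With probability $1-o(1)$, the data are consistent and there are at most $\log n$ minority clients. The minority set is then a feasible $I$. A feasible set that omits a minority client can omit at most $m-2$ majority clients, so its weight is $\Omega(n)$. Thus $W=\sum_{i:s_i=-1}\varepsilon_i$, which proves (J).

### 3) Small groups carry no information on a label

Fix a client $i$ and all other labels. Let $Y$ be the data of the other clients. Let $S_\pm(y)$ be the uniform law on values of $x_i$ that make $(y,x_i)$ consistent with $s_i=\pm1$ on all sets $e\ni i$. If there are no such values, define it arbitrarily. By part 1, we may draw $x_i$ from $S_{s_i}(Y)$ at a cost $o(1)$ in total variation.

Suppress $y$ from the notation. Let $U_t(x_i)$ and $V_t(x_i)$ be the products of the factors in (2) over small and large groups, respectively. Then $U_t(x)V_t(x')$ is the transcript density when small groups hold $x$ for client $i$ and large groups hold $x'$. By Lemma 1, changing $x$ gives $(\varepsilon_i',\delta_i')$-close laws, and changing $x'$ gives $(c_i,\delta_i')$-close laws.

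Fix a dummy dataset $x^*$ and put
$$a_\pm(t)=\mathbb E_{x\sim S_\pm}U_t(x),\qquad \omega(y)=\sum_t|a_+(t)-a_-(t)|\,V_t(x^*).$$
We claim that, uniformly in $i$ and the labels,
$$\mathbb E\,\omega(Y)=e^{\varepsilon_i'}o(1).\tag{6}$$

Apply the truncation of Lemma 1 to the small groups containing $i$, comparing $x$ with $x^*$. It removes mass at most $\delta_i'$ from $U_t(x)V_t(x^*)$ and leaves
$$e^{\varepsilon_i'-c_i}\,p(t\mid y,x^*)\,\Phi_t(y,x).$$
Here $\Phi_t$ is a product of $[0,1]$-valued functions, each depending on fewer than $m$ clients. Therefore
$$\omega(y)\le2\delta_i'+e^{\varepsilon_i'}\sum_t p(t\mid y,x^*)\Delta_t(y),\tag{7}$$
where $\Delta_t(y)=|\mathbb E_{S_+}\Phi_t-\mathbb E_{S_-}\Phi_t|$.

For either value of $s_i$, let $\psi=\prod_{e\ni i}(1+s_e\chi(x_e))$. Writing $\mathbb E_x$ for the uniform average over $x_i$,
$$|\mathbb E_{S_{s_i}}\Phi_t-\mathbb E_x\Phi_t|\le|\mathbb E_x(\psi-1)\Phi_t|+|\mathbb E_x(\psi-1)|.$$
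Both terms on the right have mean $O(\zeta)$ for uniform $y$. To see this, write each absolute value using a sign that depends on $y$, expand $\psi-1$, and apply (5) to one set $e$ in each term. The sign omits $x_i$, and $i\in e$. Each factor of $\Phi_t$ omits some variable of $e$. Hence $\Delta_t$ has uniform mean $O(\zeta)$, for every $t$.

Now let $T\sim p(\cdot\mid Y,x^*)$, and let $Y'$ be an independent copy of $Y$ given $\vartheta$. Except with probability $O(n^2/D)$, the two samples use distinct indices. On that event their joint density relative to uniform is bounded in terms of $n$ alone. Thus
$$\mathbb E\Delta_T(Y')\le O(n^2/D)+O(\zeta)=O(n^2e^{-n^2}).$$
Lemma 2, applied conditionally on $\vartheta$, gives
$$\mathbb E\Delta_T(Y)\le e^{O(n)-n^2}+2\sum_j\delta_j'=o(1).$$
Together with (7), this proves (6).

### 4) Proof of (Q)

Fix $y$ and abbreviate $\varepsilon_i',\delta_i',c_i$ to $\varepsilon',\delta',c$. The transcript densities for the two labels are $p_\pm(t)=\mathbb E_{S_\pm}U_tV_t$.

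Draw $x\sim S_-$ and $x'\sim S_+$ independently. With $0/0=0$, define
$$r_t(x')=\frac{\min\{U_t(x'),e^{\varepsilon'}a_+(t)\}}{\max\{a_+(t),a_-(t)\}}\in[0,e^{\varepsilon'}],\qquad \bar r_t=\mathbb E\,r_t(x')\in[0,1].$$
For an event $E$, change the large groups' input from $x$ to $x'$. This gives
$$\begin{aligned}\sum_{t\in E}\bar r_t\,p_-(t)&\le e^c\,\mathbb E\sum_{t\in E}r_t(x')U_t(x)V_t(x')+e^{\varepsilon'}\delta'\\&\le e^cp_+(E)+e^{\varepsilon'}\delta',\end{aligned}\tag{8}$$
where the last step uses $r_t(x')a_-(t)\le U_t(x')$.

Changing their input from $x$ to $x^*$ instead gives
$$\sum_t(1-\bar r_t)p_-(t)\le e^c\sum_t(1-\bar r_t)a_-(t)V_t(x^*)+\delta'.\tag{9}$$
By the definition of $r_t$,
$$(1-\bar r_t)a_-(t)\le|a_+(t)-a_-(t)|+\mathbb E\big(U_t(x')-e^{\varepsilon'}a_+(t)\big)_+.$$
Summed against $V_t(x^*)$, the first term is $\omega(y)$. The second is at most $\delta'$, by Jensen's inequality and closeness in the small groups' input. Adding (8) and (9) yields
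$$p_-(E)\le e^cp_+(E)+e^c(\omega(y)+\delta')+(1+e^{\varepsilon'})\delta'.$$

The same bound holds with the signs exchanged. Average over $Y$ and the other labels, and use (6) and $c=O(1)$. The hypotheses of Lemma 3(a) then hold for every client, with $e_i=e^{\varepsilon_i'}o(1)$. Regularity gives $\sum_ie_i=o(n)$, and Lemma 3(b) proves (Q). ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

The upper bounds follow from Theorem 2. For the lower bounds, put $\tau_0=\log(1+\bar b)$. Suppose $N<\Gamma$ in the disjoint case, or $N<\Gamma\tau_0/\bar b$ in the general case. Choose $\kappa<1$ so that this inequality survives multiplying its right side by $\kappa$. Use the family of Theorem 3 or Theorem 4, respectively.

### 1) Large groups have little budget

Consider any protocol on $\lceil Nn\rceil$ clients. The variables $\min(e^{\varepsilon_i'}-1,\bar b)$ are independent and bounded. By requirement 2 and Jensen's inequality, their sum has mean at most $Nn\bar b/\Gamma+O(1)$. So, with probability $1-o(1)$ over the assignment,
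$$\sum_i\min(e^{\varepsilon_i'}-1,\bar b)<\begin{cases}\kappa n\bar b&\text{in the disjoint case},\\ \kappa n\tau_0&\text{in the general case}.\end{cases}\tag{10}$$
We claim that (10) implies
$$\max_ic_i\le\tau_0,\qquad B\le\kappa n\bar b.\tag{11}$$

In the disjoint case, a large group of level at least $\tau_0$ would violate (10) by itself. All large groups therefore have smaller levels, and $B$ is at most the left side of (10).

In the general case, (10) gives $\sum_i\min(c_i,\tau_0)<\kappa n\tau_0$. Let $C$ be the sum of the levels of all large groups. Then $c_i\le C$ and $\sum_ic_i\ge\kappa nC$. If $C\ge\tau_0$, we would have
$$\sum_i\min(c_i,\tau_0)\ge\frac{\tau_0}{C}\sum_ic_i\ge\kappa n\tau_0,$$
a contradiction. So $c_i\le C<\tau_0$. Convexity gives $e^{c_i}-1\le c_i\bar b/\tau_0$, and (11) follows.

By Markov's inequality, $\sum_i\delta_i'=o(1)$ and $\sum_ie^{\varepsilon_i'}\le Ln$ hold except with probability $O(1/L)+o(1)$. The error term in (Q) is uniform over assignments satisfying these bounds and (11), since we may apply (Q) to a worst sequence of them. Average over assignments, let $n\to\infty$, and then let $L\to\infty$. The protocol's overall rejection probability satisfies
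$$f(w)\le\min\big\{e^{\kappa wn\bar b}f(0),\ f(0)+1-e^{-\kappa wn\bar b/2}\big\}+o(1).\tag{12}$$

### 2) The separating task

Take $w=1/(n\bar b)$. The sum $\sum_{i:s_i=-1}\varepsilon_i$ over $n$ clients converges in law to a compound Poisson variable $W$ with
$$\mathbb Ee^W=\exp(\langle b\rangle/\bar b)=e.$$
Put $z=\log(2\alpha)$, so that $F(z)=\alpha$. As $\alpha\to0$, we have $F(z+W)/\alpha\to e^W$. By Fatou's lemma, some fixed $\alpha>0$ satisfies
$$\beta:=\mathbb EF(z+W)>e^\kappa\alpha.$$

Define the loss to be $(\mathbf 1\{\text{reject}\}+1-\alpha)/2$ under the null and $(\mathbf 1\{\text{accept}\}+\beta)/2$ under the alternative. By (J), a joint test has risk $1/2+o(1)$.

A protocol with risk at most $1/2+o(1)$ would have $f(0)\le\alpha+o(1)$ and $f(w)\ge\beta-o(1)$. This contradicts (12), and Theorem 1 follows. ∎

For Remark 1, fix $\alpha\in(0,1/2)$ and take
$$w=\frac{2\log(1/(2\alpha))}{n\langle1-e^{-\varepsilon}\rangle}.$$
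Since $1-F(u)\le e^{-u}/2$, the joint test has both errors at most $\alpha+o(1)$. By the second bound in (12), a protocol can match this only if $\kappa\bar b\ge\langle1-e^{-\varepsilon}\rangle\ge e^{-\varepsilon_{\max}}\bar b$. This fails whenever $\kappa<e^{-\varepsilon_{\max}}$.

### 3) Proof of Corollary 1

As the budgets shrink, $b/\varepsilon\to1$, and the factors multiplying $\Gamma$ in Theorem 1 tend to one. The identity $\langle\min(\varepsilon,\langle\varepsilon\rangle)\rangle=(1-H)\langle\varepsilon\rangle$ gives the limit.

To maximize it, rescale the budgets into $[1,\Lambda]$. For a fixed mean, concavity shows that $\langle\min(\varepsilon,\langle\varepsilon\rangle)\rangle$ is smallest when all mass is on the endpoints. With mass $p$ at $\Lambda$,
$$\frac1{1-H}=\frac{1+p(\Lambda-1)}{1+p^2(\Lambda-1)}.$$
The maximum is $(1+\sqrt\Lambda)/2$, at $p=1/(1+\sqrt\Lambda)$. ∎
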